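\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{The Matrix-Vector Complexity of Saddle Point Problems\\ over Arbitrary Convex Sets}
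\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman primal-dual methods solve bilinear saddle point problems quickly when their kernels fit the feasible sets. We ask how many products with the coupling matrix are needed when the sets are arbitrary and all other computation is free. Let $n$ be the smaller of the two dimensions, and let $\eps$ be the duality gap relative to the oscillation of the coupling term. We prove that the worst-case complexity of deterministic methods, as a function of $n$ and $\eps$, is $\min\{n,(n/\eps)^{2/3}\}$ up to logarithmic factors. Thus, at fixed accuracy, the saddle point structure lowers the black-box complexity $n$ to about $n^{2/3}$ in every geometry, however large the other dimension is, and no choice of kernels improves this exponent in general. The upper bound combines a sketch of the matrix with a level method centered at Steiner points. The lower bound uses convex hulls of random trees and holds once the larger dimension is at least $n^3$. For square matrices we prove an upper bound $n^{2/3}\eps^{-1/3}$ and a lower bound $\min\{n,\sqrt{n/\eps}\}$, again up to logarithmic factors.
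\end{abstract}

\section{Introduction}

Many models in imaging, learning and constrained optimization are solved through the saddle point problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \bigl\{\LL(x,y):=f(x)+\ip{Ax}{y}-g(y)\bigr\}.
\end{equation}
Throughout, $\X\subset\R^n$ and $\Y\subset\R^m$ are nonempty compact convex sets, $f:\X\to\R$ and $g:\Y\to\R$ are lower semicontinuous and convex, and $A\in\R^{m\times n}$. The quality of a feasible pair is measured by
\[
\Gap(\hat x,\hat y):=\max_{y\in\Y}\LL(\hat x,y)-\min_{x\in\X}\LL(x,\hat y).
\]

Smoothing \cite{Nes05}, mirror-prox \cite{Nem04} and the primal-dual hybrid gradient method \cite{CP11,CP16} all reach a gap of order $1/N$ after $N$ iterations. So does the symmetric primal-dual algorithm (SPIDA) of He, Wang and Yu \cite{HWY},
\begin{equation}\label{spida}
\left\{\begin{aligned}
\tilde y^{t+1}&=\arg\max_{y\in\Y}\{\LL(x^t,y)-\gamma B_\phi(y,y^t)\},\\
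x^{t+1}&=\arg\min_{x\in\X}\{\LL(x,\tilde y^{t+1})+\mu B_\psi(x,x^t)\},\\
y^{t+1}&=\arg\max_{y\in\Y}\{\LL(x^{t+1},y)-\gamma B_\phi(y,y^t)\},
\end{aligned}\right.
\end{equation}
where $B_\psi$ and $B_\phi$ are Bregman distances. Two ideas guide \cite{HWY}: the kernels should be tailored to the problem, and an imbalance between the two sides should be exploited. The constant in the $1/N$ rate depends on the kernels, and for general sets it is not clear how small it can be made. This suggests taking both ideas to their limit. Suppose that any kernels may be used, that they may change at every iteration, and that all subproblems are free. How many products with $A$ and $A^\top$ are still needed?

Such a question should not depend on coordinates. We therefore measure the coupling by its oscillation
\[
\osc(A):=\max\{|\ip{A(x-x')}{y-y'}| : x,x'\in\X,\ y,y'\in\Y\}.
\]
If $\X$ and $\Y$ are unit balls of two norms, this is four times the norm of the bilinear form. An algorithm is given $\X,\Y,f,g$, and learns about $A$ only through \emph{queries} $(x,y)\mapsto(Ax,A^\top y)$ at points of $\R^n\times\R^m$. Let $\N(n,m,\eps)$ be the least number of queries with which a deterministic algorithm can guarantee $\Gap(\hat x,\hat y)\le\eps$ for every instance with $\osc(A)\le1$. By symmetry we may assume $n\le m$.

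Reading the columns of $A$ gives $\N(n,m,\eps)\le n$. Treating $\max_y\LL(\cdot,y)$ as a black-box convex function does not help, since such functions require $\Omega(n)$ subgradients on a cube even at fixed accuracy \cite{NY83}. Much better bounds are known for particular sets. For two Euclidean balls in high dimension the complexity is $\Theta(1/\eps)$ \cite{Nem92,OX21}. For a box and a simplex, area convexity gives $\widetilde O(1/\eps)$ if products with the entrywise absolute value of $A$ are also allowed \cite{She17,JT23}; a tilde hides logarithmic factors. For a simplex against a simplex or a Euclidean ball, Karmarkar, O'Carroll and Sidford \cite{KOS26} obtained $\widetilde O(\eps^{-2/3})$, matching lower bounds of Kornowski and Shamir \cite{KS}; see \cite{WF26} for randomized lower bounds. The low-rank learning technique of \cite{KOS25}, applied after John's theorem, suggests the bound $(nm)^{1/3}\eps^{-2/3}$ for general sets, which is no better than reading the matrix once $m\ge n^2$. At fixed accuracy, these results leave open everything between polylogarithmic and linear growth in $n$.

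We show that the answer is neither of the two extremes:
\begin{equation}\label{main}
\sup_{m}\ \N(n,m,\eps)=\widetilde\Theta\Bigl(\min\bigl\{n,\ (n/\eps)^{2/3}\bigr\}\Bigr)
\end{equation}
for all $\eps$ below an absolute constant. The upper and lower bounds differ by a factor $O(\log^{4/3}n)$. The upper bound does not involve $m$, even through a logarithm, and needs no Lipschitz bound on $f$ or $g$. The lower bound holds for $m\ge n^3$, with $f=0$ and $g$ linear. For square matrices we also prove
\begin{equation}\label{square}
\widetilde\Omega\bigl(\min\{n,\sqrt{n/\eps}\}\bigr)\le\N(n,n,\eps)\le\widetilde O\bigl(n^{2/3}\eps^{-1/3}\bigr).
\end{equation}
The bounds in \eqref{square} do not match. They do identify $\eps\approx1/n$ as the accuracy at which reading the whole matrix becomes optimal up to logarithms. In \eqref{main} this happens at $\eps\approx n^{-1/2}$.

The exponent $2/3$ arises as follows. In suitable coordinates, $\X$ has Gaussian width $\widetilde O(n)$, and $k$ fixed queries determine the problem to accuracy $\eps$ within distance about $\eps\sqrt k$ of any queried point, uniformly over $\Y$. A level method that removes one such neighborhood per iteration stops after $\widetilde O(n/(\eps\sqrt k))$ iterations. Equating this number with $k$ gives the upper bound. The main work of the paper is to construct sets for which no other strategy is better.

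Section \ref{s2} collects the geometric and probabilistic tools. Section \ref{s3} presents the algorithm and the upper bounds, and Section \ref{s4} proves the lower bounds. Section \ref{s5} gives consequences for Bregman methods and for linearly constrained problems. Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\BB$ for the Euclidean unit ball, and $\Pi_Q$ for the orthogonal projection onto a subspace $Q$. A set is \emph{symmetric} if it is symmetric about the origin. The support function, Gaussian width and Steiner point of a nonempty compact convex set $S$ are
\[
h_S(v)=\max_{z\in S}\ip vz,\qquad w(S)=\E\,h_S(\omega),\qquad \st(S)=\E[\omega\,h_S(\omega)],
\]
where $\omega$ is a standard Gaussian vector. Integration by parts gives $\st(S)=\E\nabla h_S(\omega)\in S$.

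We use two classical facts about a symmetric convex body $\D\subset\R^p$ and its polar $\D^\circ$. The first is due to Figiel, Tomczak-Jaegermann and Pisier \cite{FT79}, \cite[Chapter 3]{Pis89}: some invertible linear image $\D'$ of $\D$ satisfies
\begin{equation}\label{mm}
w(\D')\,w(\D'^{\circ})\le Cp\log(p+1).
\end{equation}
The second is the low $M^*$ estimate of Pajor and Tomczak-Jaegermann \cite{PT86}: for $1\le k<p$ there is a subspace $F$ of codimension $k$ such that
\begin{equation}\label{low}
\D\cap F\subset C\,w(\D)\,k^{-1/2}\,\BB.
\end{equation}

\begin{lemma}\label{position}
Let $n\ge2$, $k\ge1$, and let $\D\subset\R^n$ be symmetric, compact and convex. After an invertible linear change of variables, $w(\D)\le Cn\log n$, and there is a subspace $E$ of dimension at most $k$ such that
\[
v\in E+C_0k^{-1/2}\|v\|\,\D\qquad\text{for all }v\in\spn\D.
\]
\end{lemma}

\begin{proof}
The case $\D=\{0\}$ is trivial. Otherwise work in $\spn\D$. By \eqref{mm} and scaling, we may assume $w(\D^\circ)=1$ and $w(\D)\le Cn\log n$. If $k\ge\dim\D$, take $E=\spn\D$. If not, \eqref{low} gives $\D^\circ\cap F\subset C_0k^{-1/2}\BB$. Taking polars yields $(\sqrt k/C_0)\BB\subset\D+F^\perp$, so $E=F^\perp$ works.
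\end{proof}

The next lemma is a Gaussian-width form of the movement bound of Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}.

\begin{lemma}\label{steiner}
If $S_0\supset S_1\supset\dots\supset S_J$ are nonempty compact convex sets and $J\ge1$, then
\[
\sum_{t=0}^{J-1}\|\st(S_t)-\st(S_{t+1})\|\le C\sqrt{\log(2J)}\;w(S_0-S_0).
\]
\end{lemma}

\begin{proof}
The functions $\Delta_t=h_{S_t}-h_{S_{t+1}}$ are nonnegative, and their sum is at most the seminorm $h=h_{S_0-S_0}$. For suitable unit vectors $v_t$, the left-hand side equals
\[
\sum_t\E[\ip\omega{v_t}\Delta_t(\omega)]
\le\bigl(\E\max_t\ip\omega{v_t}^2\bigr)^{1/2}\bigl(\E\,h(\omega)^2\bigr)^{1/2}.
\]
The first factor is at most $C\sqrt{\log(2J)}$. The Lipschitz constant of $h$ is at most $\sqrt{\pi/2}\,\E h(\omega)$, so the Gaussian Poincar\'e inequality bounds the second factor by $C\,\E h(\omega)$.
\end{proof}

For a matrix $Z$, let $\|Z\|_{(r)}^2$ be the sum of the squares of its $r$ largest singular values. Then $\|\cdot\|_{(r)}$ is a norm bounded by the Frobenius norm, and
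\begin{equation}\label{vn}
\tr(G^\top Z)\le\|G\|_F\,\|Z\|_{(r)}\qquad\text{whenever }\operatorname{rank}G\le r.
\end{equation}

\begin{lemma}\label{random}
Let $Z$ be a $p\times q$ matrix with independent entries, each of which is either a uniform random sign or identically zero. For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:
\begin{itemize}
\item[\rm(i)] $\|Z\|_{(r)}^2\le C\,(r(p+q)+t)$;
\item[\rm(ii)] $\|p^{-1}Z^\top Z-I\|\le C\sqrt{(q+t)/p}$, provided that no entry is zero and $q+t\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E\|Z\|_{(r)}\le\sqrt r\,\E\|Z\|\le C\sqrt{r(p+q)}$ by \cite[Theorem 4.4.5]{Ver18}. Talagrand's concentration inequality for convex Lipschitz functions \cite[Theorem 5.2.16]{Ver18} then gives (i). Part (ii) is \cite[Theorem 4.6.1]{Ver18}.
\end{proof}

\section{Algorithm and Convergence Properties}\label{s3}

In this section we describe a sketched level method and bound its number of queries. We assume $\osc(A)\le1$ and $0<\eps\le1$.

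\subsection{Algorithmic framework}

Fix an integer $k\ge1$ and numbers $\alpha,\beta>0$ with $\alpha\beta=\eps/4$. Apply Lemma \ref{position} to $\D_X=\X-\X$ and to $\D_Y=\Y-\Y$, and let $E_X$ and $E_Y$ be the resulting subspaces. The changes of variables preserve the oscillation, the gap and the number of queries, so we work in the new coordinates. Put
\[
\rho=\frac{\alpha\sqrt k}{C_0},\qquad
\sigma=\begin{cases}\beta\sqrt k/C_0,&\beta<1,\\ \infty,&\beta\ge1,\end{cases}
\qquad \Lambda(x,y)=\Bigl(\frac x\rho,\frac y\sigma\Bigr),
\]
with the convention $y/\infty=0$. For a center $(\bar x,\bar y)\in\X\times\Y$, define the nonempty compact convex sets
\begin{align*}
U(\bar x)&=\{(x,r)\in\X\times\alpha\D_X : x-r\in\bar x+E_X\},\\
V(\bar y)&=\{(y,s)\in\Y\times\beta\D_Y : y-s\in\bar y+E_Y\},
\end{align*}
and the local problem
\begin{equation}\label{local}
\min_{(x,r)\in U(\bar x)}\ \max_{(y,s)\in V(\bar y)}\ \bigl\{f(x)+\ip{A(x-r)}{y}+\ip{r}{A^\top(y-s)}-g(y)\bigr\}.
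\end{equation}
This problem is convex-concave and has a saddle point. Its objective is known once $A$ is known on $\bar x+E_X$ and $A^\top$ is known on $\bar y+E_Y$.

\begin{algorithm}[ht]
\caption{A sketched level method for \eqref{P}.}\label{alg}
\begin{algorithmic}[1]
\STATE Use $k$ queries to learn $A$ on $E_X$ and $A^\top$ on $E_Y$. Set $S_0=\X\times\Y$ and $t=0$.
\REPEAT
\STATE Choose $\bar z^t=(\bar x^t,\bar y^t)\in S_t$ with $\Lambda\bar z^t=\st(\Lambda S_t)$, and query $\bar z^t$.
\STATE Find a saddle point $((x^t,r^t),(y^t,s^t))$ of \eqref{local} with center $\bar z^t$, and query $(x^t,y^t)$.
\STATE Set $G_t(x,y)=\LL(x^t,y)-\LL(x,y^t)$ and $S_{t+1}=\{z\in S_t: G_t(z)\ge\eps\}$. Increase $t$ by one.
\UNTIL{$S_t=\emptyset$.}
\STATE Find a probability vector $(\lambda_j)_{j<t}$ with $\max_{z\in S_0}\sum_j\lambda_jG_j(z)\le\eps$.
\RETURN $(\hat x,\hat y)=\sum_{j<t}\lambda_j(x^j,y^j)$.
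\end{algorithmic}
\end{algorithm}

Each $G_t$ is concave and upper semicontinuous, and it is known after Step 4. Hence each $S_t$ is compact, convex and known to the algorithm.

\begin{remark}
The sets $S_t$ and the final averaging follow level methods and accuracy certificates \cite{LNN95,NOR10}. The analysis uses the fact that a set of small width can be searched faster than its diameter suggests. Gains of this kind on $\ell_p$ balls were obtained in \cite{BGMM26,Log26}. What is added here is the sketch in Step 1. It enlarges the region on which the problem is known by a factor $\sqrt k$, in coordinates that also control the width.
\end{remark}

\begin{remark}
If $\beta=1$, the local problem places no restriction on $y$, and the center is selected by its $x$-component alone. This is how the method exploits an imbalance between the two dimensions. We count only queries, and make no claim about the cost of computing the coordinates, the centers or the local saddle points.
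\end{remark}

\subsection{Complexity analysis}

We first show that every iteration removes a neighborhood of its center.

\begin{lemma}\label{cut}
Every $z\in S_{t+1}$ satisfies $\|\Lambda(z-\bar z^t)\|>1$.
\end{lemma}

\begin{proof}
Let $z=(x,y)\in\X\times\Y$ satisfy $\|\Lambda(z-\bar z^t)\|\le1$. Then $\|x-\bar x^t\|\le\rho$, so Lemma \ref{position} provides $r$ with $(x,r)\in U(\bar x^t)$. If $\beta<1$, the same argument provides $s$ with $(y,s)\in V(\bar y^t)$. If $\beta\ge1$, take $s=y-\bar y^t$. The objective of \eqref{local} equals $\LL(x,y)-\ip{Ar}{s}$. The saddle point inequality and $\osc(A)\le1$ therefore give
\[
G_t(z)\le\ip{Ar^t}{s}-\ip{Ar}{s^t}\le2\alpha\beta=\eps/2 .
\]
Thus $z\notin S_{t+1}$.
\end{proof}

\begin{lemma}\label{stop}
Let $W=w(\D_X)/\rho+w(\D_Y)/\sigma$. Algorithm \ref{alg} stops after at most $1+CW\sqrt{\log(W+2)}$ iterations, and its output satisfies $\Gap(\hat x,\hat y)\le\eps$.
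\end{lemma}

\begin{proof}
Suppose that $S_J\neq\emptyset$ for some $J\ge1$. Since $\bar z^{t+1}\in S_{t+1}$, Lemma \ref{cut} shows that the Steiner points of $\Lambda S_t$ and $\Lambda S_{t+1}$ are more than one unit apart for all $t<J$. Lemma \ref{steiner} gives $J\le CW\sqrt{\log(2J)}$, and hence $J\le CW\sqrt{\log(W+2)}$.

When $S_t=\emptyset$, we have $\max_{z\in S_0}\min_{j<t}G_j(z)<\eps$. The minimax theorem provides the weights in Step 7. By convexity and concavity,
\[
\LL(\hat x,y)-\LL(x,\hat y)\le\sum_{j<t}\lambda_jG_j(x,y)\le\eps
\]
for all $(x,y)\in\X\times\Y$.
\end{proof}

\begin{theorem}\label{upper}
For $2\le n\le m$ and $0<\eps\le1$,
\[
\N(n,m,\eps)\le\min\Bigl\{n,\ \ C\Bigl(\frac n\eps\Bigr)^{2/3}\log n,\ \ C\Bigl(\frac{nm}\eps\Bigr)^{1/3}\log m\Bigr\}.
\]
\end{theorem}

\begin{proof}
The first bound is attained by reading $A$. For the second, take
\[
k=\lceil(n/\eps)^{2/3}\log n\rceil,\qquad\alpha=\eps/4,\qquad\beta=1 .
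\]
We may assume $k<n$, since otherwise the first bound suffices. Now $\sigma=\infty$, and
\[
W\le\frac{Cn\log n}{\eps\sqrt k}\le\frac{Ck}{\sqrt{\log n}} .
\]
By Lemma \ref{stop} there are at most $Ck$ iterations. Each uses two queries, and Step 1 uses $k$.

For the third bound, take
\[
k=\lceil(nm/\eps)^{1/3}\log m\rceil,\qquad\alpha=\tfrac12\sqrt{\eps n/m},\qquad\beta=\tfrac12\sqrt{\eps m/n} .
\]
Again we may assume $k<n$. Since $n/\alpha=m/\beta=2\sqrt{nm/\eps}$,
\[
W\le C\sqrt{\frac{nm}{\eps k}}\,\log m\le\frac{Ck}{\sqrt{\log m}},
\]
and the total number of queries is again at most $Ck$.
\end{proof}

\section{Lower Complexity Bounds}\label{s4}

The hard matrices have the chain form
\begin{equation}\label{chain}
A_0=\sum_{i=1}^K(b_i-b_{i+1})\,a_i^\top,\qquad b_{K+1}=0,
\end{equation}
where $a_i$ and $b_i$ are chosen orthogonal to earlier queries. This is the resisting oracle familiar from the Euclidean case \cite{Nem92}, where it gives a gap of order $1/K$. To obtain a larger gap we need sets that contain a solution for every outcome of the construction, but on which every resulting matrix has small oscillation. The sets must be fixed before the algorithm starts.

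We take convex hulls of sums along the paths of randomly labeled trees, in the spirit of Gluskin's random polytopes \cite{Glu81}. A \emph{path} always runs from the root to a leaf. Dimensions are assumed to exceed a sufficiently large absolute constant.

\subsection{The dual set}

Let $\mathbf 1_j\in\R^K$ have its first $j$ entries equal to one and the others equal to zero. Put $\mathcal P=\conv\{\pm\mathbf 1_j:0\le j\le K\}$.

\begin{lemma}\label{dual}
Let $1\le K\le cm/\log m$. There are a symmetric compact convex set $\Y\subset\R^m$ and a deterministic procedure with the following property. The procedure receives subspaces $Q_1,\dots,Q_K$ of dimension at most $K$, one at a time, and answers each with a vector $b_i\perp Q_i$. The matrix $B=[b_1,\dots,b_K]$ always satisfies:
\begin{itemize}
\item[\rm(i)] $B^\top y^*=\mathbf 1_K$ for some $y^*\in\Y$;
\item[\rm(ii)] $B^\top\Y\subset\mathcal P+\eta_m\BB$, where $\eta_m=C_1K\sqrt{(\log m)/m}$.
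\end{itemize}
\end{lemma}

\begin{proof}
Take the $m$-ary tree of depth $K$, and label its edges by independent uniform vectors of $\{\pm m^{-1/2}\}^m$. Let $y_\pi$ be the sum of the labels on a path $\pi$. Put $\delta=C\sqrt{K(\log m)/m}$ with $C$ sufficiently large, and take $c$ so small that $\delta\le1/4$. There are at most $m^K$ inner vertices and $m^{2K}$ pairs of paths. By Lemma \ref{random} with $t=3K\log m$ and a union bound, some labeling has the following properties.
\begin{itemize}
\item[(D1)] At every inner vertex, the average of $uu^\top$ over the outgoing labels $u$ is at most $(C_2/m)I$.
\item[(D2)] For any two paths, the Gram matrix of the labels of the edges in their union is within $\delta$ of the identity in spectral norm.
\end{itemize}
Fix such a labeling, and let $\Y=\conv\{\pm y_\pi\}+6\delta\sqrt K\,\BB$.

The procedure walks down the tree. At stage $i$ it selects an outgoing label $u_i$ and returns $b_i=u_i-e_i$, where $e_i=\Pi_{Q_i}u_i$. To specify the selection, put $H_i=\sum_{j\le i}e_je_j^\top$ and $\theta=m/(3C_2K)$. By (D1) and Markov's inequality, some outgoing label satisfies both
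\[
\theta\|e_i\|^2\le1\qquad\text{and}\qquad
\theta\,e_i^\top\exp(\theta H_{i-1})\,e_i\le\frac1K\tr\exp(\theta H_{i-1}).
\]
Select the first such label. Then $\exp(\theta e_ie_i^\top)\preceq I+2\theta e_ie_i^\top$, and the Golden--Thompson inequality gives
\[
\tr\exp(\theta H_i)\le(1+2/K)\tr\exp(\theta H_{i-1}).
\]
Hence $\|H_K\|\le(2+\log m)/\theta\le\delta^2$. In other words, $\|B-U\|\le\delta$ for $U=[u_1,\dots,u_K]$. By (D2), all $K$ singular values of $B$ lie in $[1/2,2]$.

Suppose that a path $\pi$ shares exactly its first $j$ edges with the selected path. By (D2), $\|U^\top y_\pi-\mathbf 1_j\|\le\delta\sqrt K$ and $\|y_\pi\|\le2\sqrt K$. Therefore
\begin{equation}\label{step}
\|B^\top y_\pi-\mathbf 1_j\|\le3\delta\sqrt K .
\end{equation}
Since $\|B\|\le2$, it follows that $B^\top\Y\subset\mathcal P+15\delta\sqrt K\,\BB$, which is (ii). For the selected path, \eqref{step} holds with $j=K$. The lower bound on the singular values then provides $z$ with $\|z\|\le6\delta\sqrt K$ and $B^\top(y_\pi+z)=\mathbf 1_K$. This proves (i).
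\end{proof}

\subsection{The primal set}

In dimension $n$, the error in Lemma \ref{dual} stays bounded only up to about $\sqrt n$ stages. To reach $n^{2/3}$ stages, we put the levels of the tree in mutually orthogonal subspaces. A label then has inner product at most one with every path sum. The difficulty is the correction that makes it orthogonal to the queries. This correction is a linear function of the label, the algorithm controls that function, and it may spread over all levels. The next lemma treats all linear functions at once.

Let $1\le K\le cn/\log n$, and put
\[
d=\lfloor n/(2K)\rfloor,\qquad M=n^4,\qquad \nu=\sqrt{1+K(\log n)/d}.
\]
Note that $d\ge n/(4K)\ge(\log n)/(4c)$. Choose mutually orthogonal coordinate subspaces $V_1,\dots,V_{2K}$ of $\R^n$, each of dimension $d$. Consider the $2M$-ary tree of depth $2K$. To each inner vertex $v$ at depth $j-1$ attach a matrix $U_v$ with $M$ columns in $V_j$, whose $d$ coordinates are $\pm d^{-1/2}$. Label the edges leaving $v$ by these columns and their negatives. Let $x_\pi$ be the sum of the labels on a path $\pi$, and define
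\[
\X=\conv\{\pm x_\pi\}.
\]
All labels are unit vectors, and every initial partial sum along a path has norm at most $\sqrt{2K}$.

\begin{lemma}\label{uniform}
The matrices $U_v$ can be chosen so that the following hold at every inner vertex $v$, whose depth we denote by $j-1$.
\begin{itemize}
\item[\rm(i)] $\|U_v\|^2\le C_3M/d$.
\item[\rm(ii)] For every linear map $T:V_j\to\R^n$ and every collection $\mathcal G$ of at least $M/2$ columns of $U_v$, some $u\in\mathcal G$ satisfies
\[
\max_{x\in\X}|\ip{Tu}{x}|\le C\nu\|T\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose the signs in all the matrices $U_v$ independently and uniformly. There are at most $(2M)^{2K}$ inner vertices, and at most $M^n$ sets of $n$ columns at each. Lemma \ref{random}(i) with $r=1$ and $t=Cn\log n$ shows that, with probability at least $3/4$, assertion (i) holds and every $n$-column submatrix of every $U_v$ has squared norm at most $C_4n(\log n)/d$. The latter implies that, for every inner vertex $v$ and every vector $q$,
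\begin{equation}\label{few}
\text{fewer than $n$ columns $u$ of $U_v$ satisfy }\ |\ip uq|>\sqrt{C_4(\log n)/d}\;\|q\|.
\end{equation}

Next fix a sequence of paths $\pi_1,\dots,\pi_n$. Let $z_p$ be the sum of the labels of those edges of $\pi_p$ whose starting vertex lies on none of $\pi_1,\dots,\pi_{p-1}$, and put $Z=[z_1,\dots,z_n]$. Each $U_v$ contributes at most one column to these sums, and the labels within one sum occupy disjoint coordinates. Thus the entries of $\sqrt d\,Z$ are independent, and each is a random sign or identically zero. There are $(2M)^{2Kn}$ sequences of paths. Lemma \ref{random}(i) with $r=d$ and $t=CKn\log n$ shows that, with probability at least $3/4$, all of them satisfy
\begin{equation}\label{tails}
\|Z\|_{(d)}^2\le\frac Cd\,(dn+Kn\log n)=Cn\nu^2.
\end{equation}
Fix matrices for which (i), \eqref{few} and \eqref{tails} hold. The rest of the proof is deterministic, so $T$ and $\mathcal G$ may depend on these matrices.

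To prove (ii), assume $\|T\|=1$. We construct columns $u^1,\dots,u^n\in\mathcal G$ and paths $\pi_1,\dots,\pi_n$ recursively. The paths $\pi_1,\dots,\pi_{p-1}$ have at most $2Kn\le n^2$ nonzero initial partial sums $q$. Apply \eqref{few} to each vector $T^\top q$. This excludes fewer than $n^3<M/2$ columns. Hence we can choose $u^p\in\mathcal G$ with
\begin{equation}\label{heads}
|\ip{Tu^p}{q}|\le\sqrt{2C_4K(\log n)/d}\le C\nu
\end{equation}
for all these $q$. Let $\pi_p$ maximize $|\ip{Tu^p}{x_\pi}|$ over all paths $\pi$.

We can write $x_{\pi_p}=q+u'+z_p$, where $q$ is zero or an initial partial sum of an earlier path, and $u'$ is zero or the label of the edge on which $\pi_p$ leaves the earlier paths. By \eqref{heads},
\[
\max_{x\in\X}|\ip{Tu^p}{x}|\le C\nu+1+|\ip{Tu^p}{z_p}|.
\]
Let $G$ have columns $\pm Tu^p$, with signs that make their inner products with $z_p$ nonnegative. Then $\operatorname{rank}G\le d$ and $\|G\|_F\le\sqrt n$. By \eqref{vn} and \eqref{tails},
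\[
\sum_{p=1}^n|\ip{Tu^p}{z_p}|=\tr(G^\top Z)\le Cn\nu .
\]
So $|\ip{Tu^p}{z_p}|\le C\nu$ for some $p$, and this column satisfies (ii).
\end{proof}

Fix the set $\X$ given by Lemma \ref{uniform}.

\begin{lemma}\label{primal}
There is a randomized procedure with the following property. It receives nested subspaces $Q_1\subset\dots\subset Q_K$ of dimension at most $K$, one at a time, where $Q_i$ may be any deterministic function of the previous answers. It answers each with a vector $a_i\perp Q_i$ that always satisfies
\begin{equation}\label{bounded}
\max_{x\in\X}|\ip{a_i}{x}|\le R:=C_5\Bigl(1+\frac{K^{3/2}\sqrt{\log n}}{n}\Bigr).
\end{equation}
Moreover, with probability at least $1/2$, some $x^*\in\X$ satisfies
\begin{equation}\label{solution}
|\ip{a_i}{x^*}-1|\le1/4,\qquad i=1,\dots,K.
\end{equation}
\end{lemma}

\begin{proof}
The procedure walks down the tree. At every vertex $v$ it first selects a column of $U_v$, then draws a fresh uniform sign, and follows the edge labeled by the signed column. After stage $K$ it completes the path in the same way, always selecting the first column. Let $x^*$ be the sum along the resulting path. Put $\tau^2=8C_3/d$.

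\emph{Choice of a level.} At stage $i$, write $\Pi=\Pi_{Q_i}$. As long as the next level $j$ satisfies $\tr(\Pi_{V_j}\Pi)>1$, the procedure skips it, that is, crosses it using the first column and gives no answer. The subspaces are nested and $\sum_j\tr(\Pi_{V_j}\Pi)\le K$, so fewer than $K$ levels have been skipped in total at any stage. The $2K$ levels therefore suffice for all $K$ stages.

\emph{Choice of a column.} Now let the current vertex be $v$, and let the next level $j$ satisfy $\tr(\Pi_{V_j}\Pi)\le1$. Let $q$ be the sum of the labels already crossed. Define $F\subset V_j$ as the span of $\Pi_{V_j}\Pi q$ and the eigenvectors of $\Pi_{V_j}\Pi\,\Pi_{V_j}$ with eigenvalues greater than $\tau^2$. For $c$ small enough,
\[
\dim F\le1+\tau^{-2}\le d/(4C_3).
\]
Let $P$ be the orthogonal projection onto $V_j\cap F^\perp$, and let $T=\Pi P$. Then
\begin{equation}\label{T}
\|T\|\le\tau,\qquad T^\top q=0 .
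\end{equation}
By Lemma \ref{uniform}(i), the average of $\|\Pi_Fu\|^2$ over the columns of $U_v$ is at most $1/4$. So at least $M/2$ columns satisfy $\|Pu\|^2\ge1/2$. Among these, select the first one that satisfies the bound in Lemma \ref{uniform}(ii) for $T$, and let $u_i$ be this column multiplied by the fresh sign. The answer is
\[
a_i=\frac{Pu_i-e_i}{\|Pu_i\|^2},\qquad e_i=Tu_i .
\]
The numerator is $(I-\Pi)Pu_i$, so $a_i\perp Q_i$. Every path sum has a unit vector as its $V_j$-component. Hence
\[
\max_{x\in\X}|\ip{a_i}{x}|\le2(1+C\nu\tau)\le C\Bigl(1+\frac{\sqrt{K\log n}}{d}\Bigr),
\]
which gives \eqref{bounded} because $d\ge n/(4K)$.

\emph{The point $x^*$.} The $V_j$-component of $x^*$ is $u_i$, so $\ip{Pu_i}{x^*}=\|Pu_i\|^2$. It follows that
\[
|\ip{a_i}{x^*}-1|\le2\,|\ip{e_i}{x^*}| .
\]
By \eqref{T}, the levels before $j$ contribute zero to $\ip{e_i}{x^*}$, and level $j$ contributes at most $\tau$ in absolute value. Condition on the walk up to and including level $j$, which fixes $e_i$. Because the signs are fresh, the contributions of the levels $l>j$ are martingale differences. They are bounded by $\|\Pi_{V_l}e_i\|$, and the squares of these bounds sum to at most $\tau^2$. By the Azuma--Hoeffding inequality, their sum exceeds $\tau\sqrt{2\log(4K)}$ in absolute value with probability at most $1/(2K)$. Thus, with probability at least $1/2$,
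\[
|\ip{a_i}{x^*}-1|\le2\tau\bigl(1+\sqrt{2\log(4K)}\bigr)\qquad\text{for all }i .
\]
Since $d\ge(\log n)/(4c)$, the right-hand side is at most $1/4$ for $c$ small enough.
\end{proof}

\subsection{The hard instances}

We can now prove the lower bounds in \eqref{main} and \eqref{square}.

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0,n_0>0$ such that the following hold for $n_0\le n\le m$ and $0<\eps\le\eps_0$.
\begin{itemize}
\item[\rm(i)] If $m\ge n^3$, then
\[
\N(n,m,\eps)\ge c\min\Bigl\{\frac n{\log n},\ \frac{(n/\eps)^{2/3}}{(\log n)^{1/3}}\Bigr\}.
\]
\item[\rm(ii)] In all cases,
\[
\N(n,m,\eps)\ge c\min\Bigl\{\frac n{\log n},\ \sqrt{\frac n{\eps\log n}}\Bigr\}.
\]
\end{itemize}
Both bounds hold for instances with symmetric sets, $f=0$ and $g$ linear.
\end{theorem}

\begin{proof}
Fix a deterministic algorithm that makes $N$ queries, and suppose that $K:=N+1\le cn/\log n$.

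(i) Take $\X$ and the vectors $a_i$ from Lemma \ref{primal}, and take $\Y$ and the vectors $b_i$ from Lemma \ref{dual}. Put $\kappa=1/(8R)$. Obtain $b_1$ by presenting the zero subspace, and give the algorithm $\X$, $\Y$, $f=0$ and $g(y)=\kappa\ip{b_1}{y}$.

When the algorithm makes its $t$-th query $(x_t,y_t)$, obtain
\[
a_t\perp\spn\{x_1,\dots,x_t\},\qquad b_{t+1}\perp\spn\{y_1,\dots,y_t\},
\]
and answer with the two vectors
\[
\kappa\sum_{i<t}\ip{a_i}{x_t}(b_i-b_{i+1}),\qquad
\kappa\sum_{i\le t}\ip{b_i-b_{i+1}}{y_t}\,a_i .
\]
When it outputs $(\hat x,\hat y)$, obtain $a_K\perp\spn\{x_1,\dots,x_N,\hat x\}$. Set $A=\kappa A_0$, with $A_0$ as in \eqref{chain}. We have $a_i\perp x_t$ for $i\ge t$ and $b_i\perp y_t$ for $i>t$, so the answers were exactly $Ax_t$ and $A^\top y_t$. The algorithm and the procedure of Lemma \ref{dual} are deterministic, so Lemma \ref{primal} applies. Fix an outcome of its random signs for which \eqref{solution} holds.

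For $(x,y)\in\X\times\Y$, write $\xi_i=\ip{a_i}{x}$ and $\zeta_i=\ip{b_i}{y}$, with $\zeta_{K+1}=0$. Then
\begin{equation}\label{forms}
\ip{A_0x}{y}=\sum_{i=1}^K\xi_i(\zeta_i-\zeta_{i+1}),\qquad
\LL(x,y)=\kappa\sum_{i=1}^K(\xi_i-1)(\zeta_i-\zeta_{i+1}).
\end{equation}
Lemma \ref{dual}(ii) gives
\begin{equation}\label{var}
\sum_{i=1}^K|\zeta_i-\zeta_{i+1}|\le1+2\sqrt K\,\eta_m\le2,
\end{equation}
where the last step uses $m\ge n^3$ and $K\le cn/\log n$. By \eqref{bounded}, $|\ip{A_0x}{y}|\le2R$ on $\X\times\Y$. Hence $\osc(A)\le8\kappa R=1$.

Since $\ip{a_K}{\hat x}=0$, Lemma \ref{dual}(i) and \eqref{forms} give $\LL(\hat x,-y^*)=\kappa$. By \eqref{solution} and \eqref{var}, $\LL(x^*,\hat y)\le\kappa/2$. Therefore
\[
\Gap(\hat x,\hat y)\ge\frac1{16R}.
\]
If this gap is at most $\eps\le\eps_0$ and $\eps_0$ is small enough, the definition of $R$ forces $K^{3/2}\sqrt{\log n}\ge cn/\eps$. So a successful algorithm either violates $K\le cn/\log n$ or satisfies this inequality. This proves (i).

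(ii) Repeat the construction, but take $\X$ and the $a_i$ from Lemma \ref{dual} in dimension $n$, and put $\kappa=1/(8(1+\eta_n)^2)$. Now $\xi=p+e$ and $\zeta=p'+e'$, where $p,p'\in\mathcal P$, $\|e\|\le\eta_n$ and $\|e'\|\le\eta_m\le\eta_n$. Setting $p'_{K+1}=e'_{K+1}=0$, we have
\begin{gather*}
\Bigl|\sum_i\xi_i(p'_i-p'_{i+1})\Bigr|\le1+\eta_n,\qquad
\Bigl|\sum_ip_i(e'_i-e'_{i+1})\Bigr|\le2\eta_n,\\
\Bigl|\sum_ie_i(e'_i-e'_{i+1})\Bigr|\le2\eta_n^2 .
\end{gather*}
The second estimate holds because the sum telescopes when $p=\pm\mathbf 1_j$. Thus $|\ip{A_0x}{y}|\le2(1+\eta_n)^2$ and $\osc(A)\le1$.

As before, $\LL(\hat x,-y^*)=\kappa$. Lemma \ref{dual}(i) now provides $x^*\in\X$ with all $\xi_i=1$, so that $\LL(x^*,\hat y)=0$. The gap is therefore at least $\kappa$. A gap of at most $\eps\le\eps_0$ forces $K^2\log n\ge cn/\eps$, which proves (ii).
\end{proof}

Theorems \ref{upper} and \ref{lower} together establish \eqref{main} and \eqref{square}.

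\section{Applications to Primal-Dual Methods}\label{s5}

In this section we return to the Bregman framework and to the linearly constrained problems studied in \cite{HWY}.

\subsection{The limits of kernel design}

\begin{corollary}
Consider SPIDA \eqref{spida}, the Bregman primal-dual hybrid gradient method, or mirror-prox. Let its starting point, kernels, step sizes, restarts and output be chosen by any deterministic rule from $\X,\Y,f,g$ and the products computed so far. For every $n\ge n_0$, there is an instance with $m=n^3$ and $\osc(A)\le1$ on which it needs at least $cn^{2/3}/(\log n)^{1/3}$ iterations to reach gap $\eps_0$. There is also an instance with $m=n$ on which it needs at least $c\sqrt{n/\log n}$ iterations.
\end{corollary}

\begin{proof}
Each iteration can be simulated with a bounded number of queries. One further query evaluates the gap of the current output, so the simulation can retain the best output seen. Apply Theorem \ref{lower}.
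\end{proof}

Kernels that contain $A$ itself, such as the metric $AA^\top+\delta I$ of the balanced and doubly balanced augmented Lagrangian methods \cite{HY21,HWY}, may need fewer outer iterations. For these methods the same bounds apply once the products used to solve the subproblems are counted.

\subsection{Linearly constrained convex minimization}

Consider the problem
\[
f^*=\min\{f(x):Ax=b,\ x\in\X\}
\]
with $m\ge2$ constraints and any number of variables. Here the multiplier is the small variable, and Theorem \ref{upper} applies with the roles of the two sides exchanged.

\begin{corollary}
Let $|\cdot|$ be any norm on $\R^m$, with dual norm $|\cdot|_*$. Suppose that positive numbers $D$ and $D_*$ are known such that $|A(x-x')|\le D$ for $x,x'\in\X$, and such that some Lagrange multiplier satisfies $|y^*|_*\le D_*$. For $0<\eps\le1$, at most $C(m/\eps)^{2/3}\log m$ queries suffice to find $\hat x\in\X$ with
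\[
|A\hat x-b|\le4D\eps,\qquad -4DD_*\eps\le f(\hat x)-f^*\le4DD_*\eps .
\]
\end{corollary}

\begin{proof}
Take $\Y=\{y:|y|_*\le2D_*\}$ and $g(y)=\ip by$, so that $\osc(A)\le4DD_*$. After scaling, Theorem \ref{upper} gives a pair with gap at most $4DD_*\eps$. Since $\min_x\LL(x,\hat y)\le f^*$,
\[
f(\hat x)-f^*+2D_*|A\hat x-b|\le4DD_*\eps .
\]
The multiplier gives $f(\hat x)-f^*\ge-D_*|A\hat x-b|$. These two inequalities imply the claims.
\end{proof}

At fixed accuracy, the number of products is thus sublinear in the number of constraints, whichever norm measures the residual.

\section{Conclusions}\label{s6}

We determined, up to logarithmic factors, the deterministic matrix-vector complexity of bilinear saddle point problems over arbitrary compact convex sets, in terms of the accuracy and the smaller dimension. It is $\min\{n,(n/\eps)^{2/3}\}$. The bilinear structure is therefore useful in every geometry, but no choice of Bregman kernels can remove the polynomial dependence on the dimension in general.

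Three questions remain open. For square matrices our bounds do not match: at fixed accuracy the exponent of $n$ lies between $1/2$ and $2/3$. Our lower bounds use a resisting oracle and do not cover randomized algorithms. Finally, Algorithm \ref{alg} is designed to save products, and we do not know whether its query bound can be attained with subproblems as simple as those of SPIDA.

\end{document}
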